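# The Approximation Ratio of Agglomerative EDC Selection of Partition Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Partition Markov models are selected by maximizing the Bayesian information criterion (BIC) or an efficient determination criterion (EDC). In practice the maximization is replaced by an agglomerative algorithm, which starts from single states and keeps joining the two closest parts. We determine what this replacement can cost when the alphabet is fixed and the penalty is $\lambda$ per part. A partition is scored by its deficit, the gap between the log-likelihood of the full chain and its EDC value. For two letters, the deficit of the output is at most ten times the optimal one on every sample. For three or more letters, the worst ratio over all samples of size $n$ and all orders is of exact order $\ell/\ln\ell$, where $\ell=\ln\max\{e^4,\min\{\lambda,\ln(n/\lambda)\}\}$. For the BIC this is $\ln\ln n/\ln\ln\ln n$. The ratio stays bounded if the transition probabilities of the optimal fit stay away from zero. No assumption is made on the process generating the data.

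**Keywords:** partition Markov models; efficient determination criterion; agglomerative clustering; relative entropy

## 1. Introduction

This article studies the algorithm by which partition Markov models are fitted. García, González-López and Gomez Sanchez [1], extending [2], associate a dissimilarity with the efficient determination criterion of [3]. They show that joining two parts improves the criterion exactly when their dissimilarity is below 1, and they fit their models by agglomeration. This justifies each step. Our aim is to compare the final partition with the best of all partitions.

Let $\Delta$ be an alphabet with $m\ge2$ letters, $x_1^n$ a sample, and $o<n$ an order. Let $N(s,a)$ count the occurrences of the state $s\in\Delta^o$ followed by $a\in\Delta$. States with no counts do not affect the likelihood, so we work with the set $\Omega$ of the remaining ones. For nonempty $A\subset\Omega$, put
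$$N(A,a)=\sum_{s\in A}N(s,a),\qquad N(A)=\sum_aN(A,a),\qquad p_A(a)=\frac{N(A,a)}{N(A)}.$$
We take the function $\gamma$ of [1] to be the identity, as is done in the application there. For a partition $\mathcal P$ of $\Omega$, the criterion with penalty sequence $w_n$ and constant $\alpha>0$ is then
$$\mathrm{EDC}(x_1^n,\mathcal P)=\sum_{A\in\mathcal P}\sum_aN(A,a)\ln p_A(a)-\lambda|\mathcal P|,\qquad\lambda=\frac{(m-1)w_n}{\alpha}>0.$$

For nonnegative vectors $p,q$, define the relative entropy and the Hellinger distance by
$$D(p\|q)=\sum_a\Big[p(a)\ln\frac{p(a)}{q(a)}-p(a)+q(a)\Big],\qquad H(p,q)=\|\sqrt p-\sqrt q\|,$$
where $\|\cdot\|$ is the Euclidean norm. Each summand of $D$ lies between $(\sqrt{p(a)}-\sqrt{q(a)})^2$ and $(p(a)-q(a))^2/q(a)$.

**Definition 1.** The *loss* of $A$ is $L(A)=\sum_{s\in A}N(s)D(p_s\|p_A)$, and $L(\mathcal P)=\sum_{A\in\mathcal P}L(A)$. The *deficit* of $\mathcal P$ is
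$$R_\lambda(\mathcal P)=L(\mathcal P)+\lambda|\mathcal P|.$$

The deficit is the maximal log-likelihood of the full chain of order $o$ minus $\mathrm{EDC}(x_1^n,\mathcal P)$. Maximizing the EDC therefore means minimizing $R_\lambda$.

We use the standard identity
$$\sum_{s\in A}N(s)D(p_s\|q)=L(A)+N(A)D(p_A\|q).\tag{1}$$
It shows that the cost $J(A,B)=L(A\cup B)-L(A)-L(B)$ of joining disjoint sets satisfies
$$J(A,B)=\min_{q\ge0}\big\{N(A)D(p_A\|q)+N(B)D(p_B\|q)\big\},\tag{2}$$
with the minimum at $q=p_{A\cup B}$. We have $J(A,B)\le N(A\cup B)\ln2$, and
$$\tfrac12\min\{N(A),N(B)\}H^2(p_A,p_B)\le J(A,B)\le4\max\{N(A),N(B)\}H^2(p_A,p_B).\tag{3}$$
For the right inequality, take $q=\max(p_A,p_B)$ in (2). The dissimilarity of [1] is $\delta_{\mathcal P}=J/\lambda$.

**Definition 2.** The *agglomerative algorithm* starts from the partition into single states and repeatedly joins two current parts with the smallest $J$, breaking ties arbitrarily. For $t>0$, let $\mathcal G_t$ be the first partition of the run in which every pair of parts has $J\ge t$. The output is $\mathcal G_\lambda$.

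**Definition 3.** Let $\mathcal R_m(n,\lambda)$ be the largest value of $R_\lambda(\mathcal G_\lambda)/\min_{\mathcal P}R_\lambda(\mathcal P)$ over all samples of size $n$ on $m$ letters, all orders and all runs. Put
$$\ell_\lambda(x)=\ln\max\big\{e^4,\min\{\lambda,\ln x\}\big\}.$$

We prove that $\mathcal R_2(n,\lambda)\le10$, and that for every fixed $m\ge3$,
$$\mathcal R_m(n,\lambda)\asymp\frac{\ell}{\ln\ell},\qquad\ell=\ell_\lambda(n/\lambda),$$
uniformly in $n$ and $\lambda$.

The guarantees in [1,2], and those for the convex clustering method of [4], concern consistency as the sample from a Markov chain grows. The algorithm of Definition 2 is also known as the agglomerative information bottleneck [5], as a case of agglomerative Bregman clustering [6], and as greedy-merge. Kartowsky and Tal [7] prove that its loss at $k$ parts is $O(nk^{-2/(m-1)})$. That rate is optimal in the worst case, but it gives no comparison with the optimum for the data at hand. For two letters, the optimum can be found by dynamic programming [8].

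The closest earlier work is by Großwendt, Röglin and Schmidt [9], on Ward's method, the Euclidean analogue of Definition 2. For a prescribed number of clusters, they obtain a constant ratio in dimension one and under separation assumptions, and a lower bound exponential in the dimension. We know of no published comparison of Definition 2 with the optimal partition that holds on all samples.

Arguments for metric clustering do not apply directly, because the triangle inequality stated in Theorem 3 of [1] can fail. For the sample $00100101$ and $o=2$, we find $J(00,01)=4\ln2\approx2.77$, while $J(00,10)+J(10,01)=12\ln2-6\ln3\approx1.73$. Our proofs use neither that statement nor the consistency results of [1].

Section 2 proves the upper bounds. Section 3 constructs samples that attain them. Section 4 applies the results to the penalties of [1], and Section 5 gives the conclusions.

## 2. Upper Bounds for the Deficit

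Fix a sample, a run and $\lambda$. Fix also a set $\mathcal C$ of $k$ probability vectors, called *centers*, whose entries are all at least $\sigma>0$. For each state $s$, let $c_s\in\mathcal C$ minimize $D(p_s\|c)$, and put
$$Q(A)=\sum_{s\in A}N(s)D(p_s\|c_s),\qquad Q=Q(\Omega),\qquad E(A)=L(A)+Q(A).$$
To compare the output with a partition $\mathcal P$, we take the centers $(1-\varepsilon)p_A+\varepsilon/m$ for $A\in\mathcal P$. They satisfy
$$k\le|\mathcal P|,\qquad\sigma=\varepsilon/m,\qquad Q\le L(\mathcal P)-n\ln(1-\varepsilon).\tag{4}$$
Throughout, $C$ is an absolute constant and $C_m$ depends only on $m$. Their values may change from line to line.

Let $t_j=\lambda4^{-j}$. Every merge between $\mathcal G_{t_{j+1}}$ and $\mathcal G_{t_j}$ costs less than $t_j$, and $L(\mathcal G_t)\to0$ as $t\to0$. Therefore
$$R_\lambda(\mathcal G_\lambda)\le\lambda|\mathcal G_\lambda|+\sum_{j\ge0}t_j\big(|\mathcal G_{t_{j+1}}|-|\mathcal G_{t_j}|\big)\le3\sum_{j\ge0}t_j|\mathcal G_{t_j}|.\tag{5}$$
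The first proposition bounds sums of this kind over all levels $j$ at once.

**Proposition 1.** *Let $d$ be the relative entropy or the squared Euclidean distance. Attach a point $z_s$ to each state of $V\subset\Omega$, and let $z_A$ be the mean over $A$ with weights $N(s)$. Let $\mathcal F_j\subset\mathcal G_{t_j}$ consist of subsets of $V$, and let $\kappa>0$. Suppose that, for each $j$ and each point $z$, at most one $A\in\mathcal F_j$ has $N(A)d(z_A,z)<\kappa t_j$. Then, for every point $z_*$,*
$$\sum_{j\ge0}t_j|\mathcal F_j|\le\frac{3}{2\kappa}\sum_{s\in V}N(s)d(z_s,z_*)+2\lambda.$$

**Proof.** It suffices to treat finitely many levels. Form a tree on the pairs $(A,j)$ with $A\in\mathcal F_j$. The parent of $(A,j)$ is the pair $(A',j')$ with $A'\supset A$ and $j'<j$ largest. Pairs without a parent are attached to a root of level $-1$, which carries the point $z_*$.

Give $(A,j)$ the charge $N(A)d(z_A,z')$, where $z'$ is the point of its parent. The children of a node are disjoint, and (1) holds for both choices of $d$. Applying (1) from the root downward shows that the charges sum to at most $X=\sum_{s\in V}N(s)d(z_s,z_*)$.

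Among the children of a node of level $j'$, at most one in each level $j>j'$ has charge below $\kappa t_j$. The values $t_j$ of these children sum to at most $t_{j'}/3$. Hence $\Sigma=\sum_jt_j|\mathcal F_j|$ satisfies $\Sigma\le X/\kappa+\Sigma/3+4\lambda/3$. □

This settles the binary case. As for Ward's method on the line [9], the parts are then intervals.

**Theorem 1.** *If $m=2$, then $R_\lambda(\mathcal G_\lambda)\le9L(\mathcal P)+10\lambda|\mathcal P|$ for every sample and every partition $\mathcal P$.*

**Proof.** Identify laws with points of $[0,1]$. The algorithm first joins all states with equal laws. After that it joins only neighbors. Indeed, suppose $p_A<p_{A'}<p_B$ and, by symmetry, $p_{A'}\le p_{A\cup B}$. Then (2) gives
$$J(A,A')\le N(A)D(p_A\|p_{A'})\le N(A)D(p_A\|p_{A\cup B})<J(A,B).$$
So the parts of each $\mathcal G_t$ occupy disjoint intervals.

Since $D(p\|c)-D(p\|c')$ is affine in $p$, we can divide $[0,1]$ into at most $k$ intervals, on each of which one center is best. At most $k-1$ parts of $\mathcal G_{t_j}$ meet more than one of them. To the parts inside a given interval, apply Proposition 1 with $z_s=p_s$ and with its center as $z_*$. By (2), we may take $\kappa=1/2$. This gives
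$$\sum_jt_j|\mathcal G_{t_j}|\le\tfrac43\lambda k+3Q+2\lambda k.$$
Now use (5), and let $\varepsilon\to0$ in (4). □

For larger alphabets there is no such ordering. We instead isolate ranges of scales over which the centers look like a single point on a single face of the simplex. The idea resembles the annuli of approximate Voronoi diagrams [10].

**Definition 4.** Let $I\subset\mathcal C$ and $T\subset\Delta$ be nonempty. With $c$ ranging over $I$:

- $r_-$ is the largest of the numbers $H(c,c')$, $c'\in I$, and $\sqrt{c(a)}$, $a\notin T$;
- $r_+$ is the smallest of the numbers $H(c,c')$, $c'\in\mathcal C\setminus I$, and $\sqrt{c(a)}$, $a\in T$.

The pair $(I,T)$ is a *shell* if $r_-<r_+$.

There are at most $2km$ shells. Indeed, sets whose diameter is smaller than their distance to the other centers are pairwise nested or disjoint, so there are fewer than $2k$ choices of $I$. Given $I$, the set $T$ consists of the $|T|$ most probable letters of any $c\in I$.

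For each shell, fix $c_0\in I$ and define
$$\psi(p)=\Big(\frac{p(a)-c_0(a)}{\sqrt{c_0(a)}}\Big)_{a\in T},\qquad\psi_A=\psi(p_A),\qquad\nu_A=\sum_{a\notin T}N(A,a).$$
Thus $\psi_A$ describes the frequent letters and $\nu_A$ counts the rare ones. Expanding $p(a)$ in powers of $\sqrt{p(a)}-\sqrt{c_0(a)}$ gives
$$\|\psi(p)\|\le2H(p,c_0)+H^2(p,c_0)/r_+.\tag{6}$$

Let $h_s=\min_{c\in I}H(p_s,c)$. Put $z_s=\psi(p_s)$ if $r_-<h_s<r_+/3$, and $z_s=0$ otherwise. In the first case, $h_s$ is the distance from $p_s$ to $\mathcal C$, the set $I$ consists of the centers at distance less than $2h_s$, and $T=\{a:\sqrt{c_0(a)}>h_s\}$. So $s$ determines the shell. Using (6), we obtain
$$z_s\ne0\text{ for at most one shell},\qquad\|z_s\|^2\le36D(p_s\|c_s).\tag{7}$$

**Definition 5.** At level $j$, put $t=t_j$, $K=K_j=12(j+1)^2$ and $y_*=30mK^2$. The *radius* of a nonempty set $A\subset\Omega$ and its *depth* in a shell are
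$$r_A=\sqrt{t/N(A)},\qquad y_A=\ln\min\{r_A/r_-,\ r_+/r_A\},$$
with $r_A/0=\infty$. We say that $A$ *lies in* the shell if
$$E(A)\le Kt,\qquad\sum_{s\in A}N(s)h_s^2\le6Kt,\qquad y_A\ge y_*.$$

The first two conditions pass to subsets of $A$. The next result shows that few parts escape the shells.

**Proposition 2.** *At each level, the number of parts of $\mathcal G_t$ that lie in no shell is at most*
$$\frac{L(\mathcal G_\lambda)+Q}{Kt}+C_mkK^{m/2+2}.$$

**Proof.** The first term bounds the number of parts with $E(A)>Kt$. At most one part has $N(A)<t/2$, since two such parts would have $J<t$.

Take any other part $A$. Let $r\le1$ be the power of two with $r\le r_A<2r$, and let $c$ be a center nearest to $p_A$ in the distance $H$. Squaring and averaging $H(p_A,c)\le H(p_A,p_s)+H(p_s,c_s)$ gives $H^2(p_A,c)\le2Kr_A^2$. It follows that $\sum_{s\in A}N(s)H^2(p_s,c)\le6Kt$.

Put $M=e^{y_*}$. Call $(c,r)$ *marked* if one of the numbers $H(c,c')$ or $\sqrt{c(a)}$ belongs to $[r/(2M),4Mr]$. If $(c,r)$ is unmarked, let
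$$I=\{c':H(c,c')<r/(2M)\},\qquad T=\{a:\sqrt{c(a)}>4Mr\}.$$
Then $T\ne\emptyset$, because some $c(a)\ge1/m$. Also $r_-\le r/M$ and $r_+\ge2Mr$. Thus $A$ lies in the shell $(I,T)$.

For each power of two $r$, choose a maximal $r$-separated set $\mathcal C_r$ of centers $c$ with $(c,r)$ marked. We claim that
$$\sum_r|\mathcal C_r|\le Cmk\ln M.$$
Each number $\sqrt{c(a)}$ causes a mark for $O(\ln M)$ values of $r$, so only marks caused by distances need attention.

List the centers in farthest-point order [11]. Let $d_c$ be the distance from $c$ to its predecessors, with $d_c=\infty$ for the first center. Every center $c$ is at distance less than $r/(4M)$ from a center $\bar c$ with $d_{\bar c}\ge r/(4M)$. The map $c\mapsto\bar c$ is injective on $\mathcal C_r$.

If $c\in\mathcal C_r$ is marked because of $c'$, then $0<H(\bar c,\bar c')\le5Mr$. If $d_{\bar c}\le10Mr$, charge $c$ to $\bar c$. Otherwise charge it to $\bar c'$, which then has $d_{\bar c'}\le5Mr$. Centers whose values $d$ exceed $10Mr$ are more than $10Mr$ apart, so no center is charged more than twice for a given $r$. A center is charged only when its value $d$ is in $[r/(4M),10Mr]$, which happens for $O(\ln M)$ values of $r$. This proves the claim.

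Finally, consider the parts with a given $r$ whose center $c$ is within $r$ of a given element of $\mathcal C_r$. Their vectors $\sqrt{p_A}$ lie in a ball of radius $C\sqrt K\,r$ in $\mathbb R^m$. By (3), they are at least $r/2$ apart. There are thus at most $(C\sqrt K)^m$ of them, and the result follows from $\ln M=30mK^2$. □

Inside a shell, the cost of a merge is controlled by a quadratic term and a logarithmic term.

**Proposition 3.** *Let $A$ lie in the shell $(I,T)$. Then:*

*i. $p_A(a)\ge c_0(a)/2$ for $a\in T$, $\ \|\psi_A\|\le6\sqrt K\,r_A$, and $\|\psi_A-z_A\|\le r_Ae^{-y_A/2}$;*

*ii. $\nu_A\le m\big(te^{-y_A}+2E(A)/y_A\big)\le3mKt/y_A$;*

*iii. if $B$ is disjoint from $A$ and $N(B)\le N(A)$, then*
$$J(A,B)\le2N(B)\|\psi_A-\psi_B\|^2+\nu_A+\nu_B+\nu_B\ln\frac{N(A)}{N(B)}.$$

**Proof.** Write $r=r_A$, $y=y_A$ and $M=e^y$. Since $H(p_s,c_0)\le h_s+r_-$, the weighted mean of $H^2(p_s,c_0)$ over $A$ is at most $7Kr^2$. By convexity, $H^2(p_A,c_0)\le7Kr^2$. Together with (6) and $r_+\ge Mr$, this gives the first two claims of i.

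If $z_s\ne\psi(p_s)$, then $H(p_s,c_0)\le2r_-$ or $H(p_s,c_0)\ge r_+/3$. In both cases (6) gives $\|\psi(p_s)\|\le8r_-+7H^2(p_s,c_0)/r_+$. Since $\psi$ is affine, averaging yields $\|\psi_A-z_A\|\le57Kr/M\le re^{-y/2}$.

For ii, fix $a\notin T$, so that $p_A(a)\le9Kr^2$. For $s\in A$, put $x=p_s(a)$ and $e_s=D(p_s\|p_A)+D(p_s\|c_s)$. If $x>r^2/M$, one of the following holds.

- If $x\ge Mr^2$, then $e_s\ge x\big(\ln(M/(9K))-1\big)$.
- If $x<Mr^2$ and $c_s\in I$, then $c_s(a)\le r^2/M^2$, so $e_s\ge x(y-1)$.
- If $x<Mr^2$ and $c_s\notin I$, then $H(p_A,c_s)\ge Mr/2$, so $e_s\ge M^2r^2/8\ge xM/8$.

In each case $e_s\ge xy/2$. Hence $x\le r^2/M+2e_s/y$ always. Multiply by $N(s)$ and sum over $s$ and $a$.

For iii, use (2) with $q=p_A$ on $T$ and $q=p_{A\cup B}$ off $T$. By i, the letters of $T$ contribute at most $2N(B)\|\psi_A-\psi_B\|^2$. A letter $a\notin T$ contributes at most $N(A,a)\ln2+N(B,a)\ln(2N(A)/N(B))$. □

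A part $A\in\mathcal G_t$ lying in a shell is called *central* there if $\|\psi_A\|<r_A/4$. Let $Z_j$ be the number of central parts at level $j$, summed over the shells. Until the end of Theorem 2, put $\ell=\ell_\lambda(1/\sigma)$.

**Proposition 4.** *At each level, in each shell and for each $x\ge1$, at most $CmKx$ central parts have depth at most $y_*e^x$. At most one has depth greater than $y_*e^\ell$. Moreover,*
$$R_\lambda(\mathcal G_\lambda)\le CQ+C_m\lambda k+6\sum_{j\ge0}t_jZ_j,\tag{8}$$
*and consequently*
$$R_\lambda(\mathcal G_\lambda)\le CQ+C_m\lambda k\ell.\tag{9}$$

**Proof.** Let $A\ne B$ be parts of $\mathcal G_t$ in the same shell, with $N(B)\le N(A)$. Then $J(A,B)\ge t$ and $\nu_A,\nu_B\le t/8$. Proposition 3 therefore gives
$$\|\psi_A-\psi_B\|<\frac{r_B}2\quad\Longrightarrow\quad\nu_B>0\ \text{ and }\ \ln\frac{r_B}{r_A}\ge\frac{t}{8\nu_B}\ge\frac{y_B}{24mK}\ge K.\tag{10}$$

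This applies to any two central parts. For those with depth in $[y,ey]$, the numbers $\ln r_A$ lie in two intervals of length at most $2y$, and they are at least $y/(24mK)$ apart. There are at most $CmK$ such parts, which gives the first claim.

Every central part $B$ other than the heaviest has $\nu_B>0$. Counts are integers, so $\nu_B\ge1$ and $y_B\le3mK\lambda$. Also $T\ne\Delta$, so $\sqrt\sigma\le r_-<r_+\le1$ and $y_B\le\ln(1/\sigma)$. Hence $y_B\le y_*e^\ell$.

Now suppose $A$ and $B$ are not central. If $\|\psi_A-\psi_B\|<r_B/2$, then (10) gives $\|\psi_A\|\le6\sqrt Ke^{-K}r_B\le r_B/8$. So in every case $\|\psi_A-\psi_B\|\ge r_B/8$, and therefore $\|z_A-z_B\|\ge r_B/10$. Proposition 1 applies to the noncentral parts of each shell, with $V=\Omega$, $\kappa=1/400$ and $z_*=0$. By (7), these parts contribute at most $CQ+4km\lambda$ to $\sum_jt_j|\mathcal G_{t_j}|$, over all shells together.

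We have $\sum_j1/K_j\le1/6$. By Proposition 2, the parts in no shell contribute at most $(L(\mathcal G_\lambda)+Q)/6+C_m\lambda k$. Insert these bounds in (5), and absorb the term $L(\mathcal G_\lambda)/2$ in the left side. This proves (8). Since $Z_j\le C_mkK_j\ell$, (9) follows. □

The sharp bound needs a further idea. By (10), a central part stays apart from a heavier one only if it contains enough rare letters. We show that, unless the centers fit poorly, these letters cannot have reached it from lighter parts. A part of intermediate weight would have intercepted them.

**Definition 6.** Let $b\ge30m$, consider a level with $K\le b$, and put $u=t/b^4$. The *pieces* of $A\in\mathcal G_t$ are the parts of $\mathcal G_u$ contained in $A$. A central part $A$ is *clean* if
$$y_A\ge b^{13},\qquad Q(A)\le t/b^{13},\qquad\sum_{B\text{ piece of }A}\big(L(B)+u\big)\le bu.$$

In particular, a clean part has at most $b$ pieces.

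**Proposition 5.** *In the setting of Definition 6, for each $y\ge b^{13}$, a shell contains at most four clean parts with depth in $[y,by]$.*

**Proof.** Otherwise there are three such parts, with $N(A')<N(A)<N(A^+)$, whose log-radii lie in an interval of length $by$. Applying (10) to $A$ and $A^+$ gives
$$\nu_A\ge\frac{t}{8by}.\tag{11}$$
Put $\bar\nu=b^2t/y$ and $\eta=t/b^{11}$. By Proposition 3, $\nu_A,\nu_{A'}\le\bar\nu\le\eta$.

Call a subset $B$ of $A$ or of $A'$ *large* if $N(B)\ge N(A')/b$. Its depth is at least $y-\ln b\ge y/2$, so it lies in the shell. By (7), Jensen's inequality and Proposition 3-i,
$$N(B)\|\psi_B\|^2\le72Q(B)+2te^{-y/2}\le80t/b^{13}.$$
Hence any two large sets satisfy
$$2\min\{N(B),N(B')\}\,\|\psi_B-\psi_{B'}\|^2\le\eta.\tag{12}$$

We bound $\nu_A$ piece by piece. The pieces of $A$ that are heavier than $A'$ have depth at least $y$. By Proposition 3-ii, together they contribute at most
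$$m\Big(bte^{-y}+\frac{2(bu+t/b^{13})}{y}\Big)\le\frac{t}{b^2y}.\tag{13}$$

Let $B_0$ be any other piece of $A$. Consider the step at which the part containing $B_0$ first becomes heavier than $A'$. It joins $B\supset B_0$ and $B'$ into $F\subset A$, where $N(B)\le N(A')<N(F)$. Put $g=\ln(N(F)/N(A'))$.

We first bound $g$ from below. Let $A_0$ and $F_0$ be the heaviest pieces contained in $A'$ and $F$. Both are large, and they are distinct parts of $\mathcal G_u$. By Proposition 3-iii and (12),
$$u\le J(A_0,F_0)\le\eta+\bar\nu(2+g+\ln b).$$
Since $\eta(3+\ln b)\le u/2$, it follows that $g\ge u/(2\bar\nu)$.

We now use the choice made by the algorithm. At this step, let $A''\subset A'$ be the part containing $A_0$. Define $q(a)=p_F(a)$ for $a\in T$, and $q(a)=\eta/N(A'')$ for $a\notin T$. Since $J(B,B')\le J(B,A'')$, Equation (2) gives
$$N(B)\big[D(p_B\|p_F)-D(p_B\|q)\big]\le N(A'')D(p_{A''}\|q).\tag{14}$$

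For $a\notin T$ we have $p_{A''}(a)\le q(a)$, so such a letter contributes at most $\eta$ to the right side. By Proposition 3-i and (12), the letters of $T$ together contribute at most $\eta$. The right side of (14) is thus at most $(m+1)\eta$.

On the left side the letters of $T$ cancel. For $a\notin T$ we have $p_F(a)\le e^{-g}q(a)$ and $N(B)q(a)\le b\eta$. The left side is therefore at least $\nu_Bg-mb\eta$.

We conclude that $\nu_Bg\le2mb\eta$, and so
$$\nu_{B_0}\le\nu_B\le\frac{4mb\eta\bar\nu}{u}=\frac{4mt}{b^4y}.$$
Summing over at most $b$ pieces and adding (13) gives $\nu_A\le2t/(b^2y)$. This contradicts (11). □

**Theorem 2.** *Let $\mathcal C$ be any set of $k$ probability vectors with entries at least $\sigma>0$, and let $\ell=\ell_\lambda(1/\sigma)$. For every sample, every order, every run and every $\rho\in[2,\sqrt\ell]$,*
$$R_\lambda(\mathcal G_\lambda)\le C_m\Big(\rho\sum_{s\in\Omega}N(s)\min_{c\in\mathcal C}D(p_s\|c)+\frac{\ell}{\ln\rho}\,\lambda k\Big).$$

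**Proof.** If $\rho<(30m)^{14}$, use (9). Otherwise put $b=\rho^{1/14}$, and consider a level with $K_j\le b$.

We count the central parts that fail each condition of Definition 6. By Proposition 4, at most $C_mkK_j\ln b$ fail the first. At most $b^{13}Q/t_j$ fail the second. Apply (9) with penalty $u$, noting that $\ell_u(1/\sigma)\le\ell$. It shows that the number failing the third is at most
$$\frac{R_u(\mathcal G_u)}{bu}\le\frac{Cb^3Q}{t_j}+\frac{C_mk\ell}{b}.$$
These counts need no multiplicity, because a part $A$ lies in at most one shell. Indeed, $I$ must be the set of centers within $3\sqrt K\,r_A$ of $p_A$, and then $T=\{a:\sqrt{c_0(a)}>r_A\}$.

By Propositions 4 and 5, each shell has at most $4(1+\ell/\ln b)+1$ clean parts. Since $(\ln b)^2\le\ell$, we obtain
$$t_jZ_j\le Cb^{13}Q+C_mt_jK_jk\ell/\ln b.$$
There are at most $b$ such levels. At the other levels, $Z_j\le C_mkK_j\ell\le C_mkK_j^2\ell/b$. Summing over $j$ and using (8) gives $R_\lambda(\mathcal G_\lambda)\le C_m(b^{14}Q+\lambda k\ell/\ln b)$. □

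The restriction on the entries can now be removed.

**Corollary 1.** *Let $\ell=\ell_\lambda(n/\lambda)$ and $\rho\in[2,\sqrt\ell]$. For every sample of size $n$, every order, every run and every partition $\mathcal P$,*
$$R_\lambda(\mathcal G_\lambda)\le C_m\Big(\rho L(\mathcal P)+\frac{\ell}{\ln\rho}\,\lambda|\mathcal P|\Big).$$

**Proof.** Take $\varepsilon=\frac12\min\{1,\lambda/n\}$ in (4). Then $Q\le L(\mathcal P)+\lambda$ and $\ell\le\ell_\lambda(1/\sigma)\le C_m\ell$. Apply Theorem 2, and use $\rho\le\ell/\ln\rho$. □

## 3. Samples That Attain the Bound

In the following construction, small amounts of a rare letter are carried by successive merges from light states to very heavy ones. The heavy parts, which could have been joined cheaply, then stay apart.

**Theorem 3.** *There is an absolute constant $\rho_0$ with the following property. Let $m\ge3$ and $\rho\ge\rho_0$, and let $h\ge1$ be an integer with*
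$$\rho^{10h}\le\min\{\lambda,\ln(n/\lambda)\}.$$
*Then there are a sample of size $n$ and an order $o=O(h^2)$ for which every run returns $h+3$ parts, while some partition with five parts has loss at most $400h\lambda/\rho$.*

**Proof.** Only the letters $0,1,2$ are used. Put $Y=\rho^h$, so that $h\le\ln Y$, $\lambda\ge Y^{10}$ and $n\ge\lambda\exp(Y^{10})$. Implicit constants are absolute, and $\rho_0$ is taken large.

*Step 1: a table of counts.* Write $(W,\xi,\nu)$ for the count vector $\big(W(1+\xi)/2,\ W(1-\xi)/2,\ \nu\big)$, allowing real entries for now. For $1\le i\le h$ and $0\le j\le i$, put
$$\beta_i=\frac{3-i/h}{Y\rho^{i+1}},\qquad\tau_{ij}=\beta_iY\rho^j,\qquad W_{ij}=\lambda e^{Y\rho^j-i},\qquad\xi_{ij}=\sqrt{\frac{200\lambda\tau_{ij}}{W_{ij}}}.$$
The *item* with label $(i,j)$ has counts $(W_{ij},\xi_{ij},\nu)$, where $\nu=\lambda\beta_i$ if $j=0$ and $\nu=0$ otherwise. We have $Y^{-3}\le\beta_i\le\tau_{ij}/Y$. Any two of the numbers $\tau_{ij}$ differ by a factor of at least $1+1/(3h)$.

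The maximal log-likelihood of the vector $(W,\xi,\nu)$ is
$$-W\ln2-\nu+\tfrac12W\xi^2+\nu\ln(\nu/W)+O(W\xi^4+\nu^2/W).\tag{15}$$
For a union of items the error is $O(\lambda e^{-Y/2})$. Up to that error, joining two disjoint unions costs
$$\frac{WW'}{2(W+W')}(\xi-\xi')^2+\nu\ln\frac{1+W'/W}{1+\nu'/\nu}+\nu'\ln\frac{1+W/W'}{1+\nu/\nu'}.\tag{16}$$
A logarithmic term is omitted when its coefficient is zero. By the log-sum inequality, the two logarithmic terms have a nonnegative sum.

Call the union of the items $(i,0),\dots,(i,j)$ the *carrier* with label $(i,j)$. It has $\nu=\lambda\beta_i$, and its $W$ and $\xi$ are those of item $(i,j)$ up to factors $1+O(e^{-Y})$.

Take two disjoint items or carriers, the lighter labeled $(i,j)$ and the heavier $(i',j')$. Up to $O(e^{-Y/2})$, Equation (16) gives the following.

- **(a)** If $j'=j$, then $\xi_{i'j}/\xi_{ij}\ge\sqrt{\rho/e}$, so $J/\lambda\ge10\rho\tau_{ij}$.
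- **(b)** If $j'>j$ and the lighter is not a carrier, then $J/\lambda\ge100\tau_{ij}$.
- **(c)** If $j'>j$ and the lighter is a carrier, then
$$J/\lambda=(99+\rho^{j'-j})\tau_{ij}+\beta_i(i-i')-\zeta.$$
Here $\zeta=0$ if the heavier is not a carrier. Otherwise $0\le\zeta\le\beta_i\big(1+\ln(1+\beta_{i'}/\beta_i)\big)$. In both cases the last two terms of the display are $O(\tau_{ij}(\ln Y)/Y)$.

*Step 2: the run on the items.* We claim that the algorithm goes through the labels $(i,j)$ with $j<i$ in increasing order of $\tau_{ij}$, each time joining the carrier $(i,j)$ to the item $(i,j+1)$.

Suppose this has held so far. Let $(i,j)$ be the next label, and put $\tau=\tau_{ij}$. The labels present are those with value at least $\tau$. For each first index, the present label with the smallest second index is a carrier, and the others are single items. By (c), the claimed merge costs $(99+\rho)\tau\lambda$, up to the stated error. This is less than $\lambda/2$, since $\tau\le3/\rho^2$. We compare it with the other pairs.

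- A pair of type (a) costs at least $10\rho\tau\lambda$.
- In a pair of type (b), the lighter label has a present predecessor, so its value is at least $\rho\tau$. The pair costs at least $100\rho\tau\lambda$.
- A pair of type (c) whose lighter label is not $(i,j)$ costs at least $\big(1+\frac1{3h}\big)\big(99+\rho-O((\ln Y)/Y)\big)\tau\lambda$.
- Joining $(i,j)$ to $(i',j')$ with $j'\ge j+2$ costs at least $(98+\rho^2)\tau\lambda$.
- A label $(i',j+1)$ is present only if $i'\le i$, because its value is below $\tau$ when $i'>i$. It is then not a carrier, because $(i',j)$ is present. For $i'<i$, joining it to $(i,j)$ costs at least $\beta_i\lambda$ more than the claimed merge.

Every other pair is thus more expensive by at least $\lambda Y^{-3}/2$, and the claim follows.

At the end, the $h$ carriers $(i,i)$ remain. Since $\tau_{ii}\ge2/\rho$, (c) shows that joining any two costs more than $2\lambda$. The whole run is unchanged if all costs are perturbed by $O(\lambda Y^{-4})$.

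*Step 3: a sample.* Number the items $1,\dots,S$, where $S=h(h+3)/2$, and let $v_f$ be the count vector of item $f$. Put $o=3S+5$ and define the words
$$u_f=1^{3f}\,2^{\,o-3f-1}\,1,\qquad1\le f\le S.$$
Read $u_fa$ as a cyclic word of length $o+1$, and consider a window of $o$ consecutive letters. The window contains $3f$, $3f+1$ or $3f+2$ ones, so it determines $f$. The factors $122$ and $221$ each occur exactly once in the cyclic word, at disjoint positions that do not depend on $a$. The window contains at least one of them, so it also determines its own position. Hence it determines the next letter, which is $1$ or $2$, unless the window is $u_f$ itself.

Define an *ideal table* by counting each cyclic shift of $u_fa$ exactly $v_f(a)$ times. In it, the state $u_f$ has counts $v_f$. Every other state with positive counts has weight at least $\lambda Y^{-3}$ and a single successor, $1$ or $2$, which we call its *type*.

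The sample is the concatenation of the words $(u_fa)^{\lfloor v_f(a)\rfloor}$ over all $f$ and $a$, followed by zeros up to length $n$. The concatenation has length $n_0\le\lambda e^{2Y^2}\le n/2$. Apart from the state $0^o$, the counts of the sample differ from the ideal ones by $O(So)=O(h^4)$ in total. Every cost or loss not involving $0^o$ therefore differs from its ideal value by
$$O(h^4\ln n_0)=O(\lambda Y^{-4}).$$

Call a part *null* if it has zero ideal counts and does not contain $0^o$. Call a merge *free* if it joins two parts of the same type, or joins a null part to any part. Whenever a free merge is available, there is one that avoids $0^o$, and it costs $O(\lambda Y^{-4})$. As long as only free merges have been made, every other merge costs at least a constant times $\lambda Y^{-3}$, by Step 2 and (3). So the run begins by exhausting the free merges.

What remains is the items, one part of each type, and the part containing $0^o$. The last three have laws close to the three vertices of the simplex, whereas unions of items have laws close to $(\frac12,\frac12,0)$. All these parts have weight at least $\lambda e^{Y/2}$. By (3), a merge involving one of the last three costs more than $\lambda$. The run therefore continues as in Step 2 and returns $h+3$ parts.

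*Step 4: a better partition.* Take the following five parts: the items with $j=0$; the other items; the states of type 1 together with the null states; the states of type 2; and $\{0^o\}$. By (15), the loss is at most
$$100\lambda\sum_{i,j}\tau_{ij}+\lambda h\sum_i\beta_i+O(\lambda Y^{-4})\le\frac{400h\lambda}{\rho}.\qquad\square$$

Combining the two sections gives the main result.

**Theorem 4.** *For all $n\ge2$ and $\lambda>0$, we have $\mathcal R_2(n,\lambda)\le10$. For $m\ge3$ and $\ell=\ell_\lambda(n/\lambda)$,*
$$\frac1C\,\frac{\ell}{\ln\ell}\le\mathcal R_m(n,\lambda)\le C_m\,\frac{\ell}{\ln\ell}.$$

**Proof.** The upper bounds follow from Theorem 1 and from Corollary 1 with $\rho=\sqrt\ell$. For the lower bound we may assume that $\ell$ is large, since the ratio is always at least 1. Apply Theorem 3 with $\rho=\ell$ and $h=\lfloor\ell/(10\ln\ell)\rfloor$. The output has deficit at least $h\lambda$, and the optimal deficit is at most $405\lambda$. □

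**Remark 1.** For $m\ge3$, the trade-off in Corollary 1 is also sharp up to constants. Suppose that, for given $n$ and $\lambda$, the inequality $R_\lambda(\mathcal G_\lambda)\le\theta L(\mathcal P)+\theta'\lambda|\mathcal P|$ holds for all samples, orders and partitions, where $\theta\ge\rho_0$. Theorem 3 with $\rho=800\theta$ gives
$$\theta'\ge\frac1{10}\Big\lfloor\frac{\ell}{10\ln(800\theta)}\Big\rfloor.$$

## 4. Application

In [1], DNA sequences are fitted with four penalties. Theorem 4 gives the worst-case ratio for each of them as $n\to\infty$, for fixed $\alpha$ and any fixed $m\ge3$.

**Table 1.** Order of the worst-case ratio for the penalties used in [1].

| $w_n$ | $\ell_\lambda(n/\lambda)$ | Order of $\mathcal R_m(n,\lambda)$ |
|---|---|---|
| $n^{1/2}$, $\ n^{1/3}$, $\ \ln n$ | $\sim\ln\ln n$ | $\ln\ln n/\ln\ln\ln n$ |
| $\ln\ln n$ | $\sim\ln\ln\ln n$ | $\ln\ln\ln n/\ln\ln\ln\ln n$ |

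The samples of Section 3 contain extremely small transition probabilities. The next result shows that a large ratio requires them.

**Corollary 2.** *Suppose that some maximizer $\mathcal P^*$ of the EDC has $p_A(a)\ge\sigma>0$ for all $A\in\mathcal P^*$ and $a\in\Delta$. Then $R_\lambda(\mathcal G_\lambda)\le C(m,\sigma)R_\lambda(\mathcal P^*)$, with a constant that depends only on $m$ and $\sigma$.*

**Proof.** Apply (9) to the centers $p_A$, $A\in\mathcal P^*$. Then $Q\le L(\mathcal P^*)$, and $\ell_\lambda(1/\sigma)\le\ln\max\{e^4,\ln(1/\sigma)\}$. □

**Remark 2.** Section 2 uses only the table of counts, and uses integrality only for the bound $y_B\le3mK\lambda$ in Proposition 4. Theorem 2 therefore holds for arbitrary positive weights, with $\ell=\ln\max\{e^4,\ln(1/\sigma)\}$. In this form it also covers the algorithms of [5,7], when they are stopped at cost $\lambda$.

## 5. Conclusions

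Theorem 4 determines, up to constants depending on the alphabet, how far the agglomerative algorithm can be from the EDC optimum when the penalty is proportional to the number of parts. The ratio of deficits is bounded for two letters. For three or more letters it is unbounded, and under the BIC its worst case grows like $\ln\ln n/\ln\ln\ln n$. Corollary 2 shows that this growth is due only to transition probabilities near zero.

The upper bounds hold for every sample and every order, including orders so large that most states are seen only a few times. They concern the optimization of the criterion, which is a separate question from its statistical consistency. The constants $C_m$ given by our proof are large, and we have not determined their best dependence on $m$.
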